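\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{One Cycle or Two, of Unknown Length:\\
A Tight Lower Bound for Monotone MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is conjectured that MapReduce algorithms with $n^{1-\eps}$ memory per machine and polynomially many machines need $\Omega(\log n)$ rounds to tell one cycle from two. A proof would separate $\mathsf{NC}^1$ from $\mathsf{L}$. Im and Moseley proved the bound for algorithms that only merge paths and route each path by its own history.

We prove it for all \emph{monotone} algorithms, provided that the number of vertices on the cycles is known only approximately. In a monotone algorithm, messages are combined by the join of a semilattice, and a machine that receives more never sends less. The semilattices, the local computation and the data-dependent routing are otherwise arbitrary, and the output is a single bit. A record of any length, or a real number, costs one unit of memory. The bound survives even if a driver program makes $(\eps/20)\log n$ arbitrary yes/no branchings on the results of monotone jobs.

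With $M$ machines of memory $s$, where $n^{\Omega(1)}\le s\le n/\log n$ and $M\ge (n/s)^6$, we determine the number of rounds in this model to be
\[
\Theta\left(1+\frac{\log (n/s)}{\log\bigl(2+\log M/\log (n/s)\bigr)}\right).
\]
The side conditions are necessary here: given the exact number of vertices, or $\log n$ branchings, jobs of constantly many rounds suffice. As a corollary, monotone formulas that multiply $n$ sub-permutation matrices of dimension $n$ have size $n^{\Omega(\log n/\log\log n)}$.
\end{abstract}

\section{Introduction}

In the MapReduce model of Karloff, Suri and Vassilvitskii \cite{KSV}, and in the closely related massively parallel computation model, an input of size $n$ is spread over machines of memory $s\le n^{1-\eps}$. The machines alternate between local computation and communication, and the cost of an algorithm is its number of rounds. The central obstacle in the model is connectivity of sparse graphs. No algorithm with polynomially many machines is known to distinguish one undirected cycle from two in $o(\log n)$ rounds. The conjecture that none exists is the basis of many conditional lower bounds \cite{GKU,NS}.

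The conjecture is out of reach in full generality. For $s=n^{\Omega(1)}$, polynomially many machines evaluate any $\mathsf{NC}^1$ circuit in $O(1)$ rounds, so any superconstant lower bound for this problem would separate $\mathsf{NC}^1$ from $\mathsf{L}$ \cite{RVW}. One therefore looks for broad classes of algorithms for which it can be proved. Im and Moseley \cite{IM} argued that a useful class must allow machines to \emph{compress} what they have learned, as filtering and coreset algorithms do. Their model charges one unit of memory for a path of any length. In return it permits no data other than paths, no operation other than merging, and no routing decision that involves two disjoint paths. It also requires the algorithm to exhibit a long path.

We replace these syntactic restrictions by monotonicity: \emph{receiving more never causes a machine to retract anything}. Monotone programs are the standard formalization of distributed computing without coordination \cite{ANV}, and monotone programs over semilattices underlie lattice-based languages and replicated data types \cite{Bloom,CRDT}. They can join and hash records, jump pointers, count, take thresholds, propagate minimum labels, and summarize edge sets by the partitions that they generate. The state of one machine can depend on every edge of the input.

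\medskip
\noindent\textbf{Previous Work:}
For unrestricted algorithms the known lower bounds are $\Omega(\log_s n)$ \cite{RVW,CMT}, which is a constant when $s=n^{\Omega(1)}$. Beame, Koutris and Suciu \cite{BKS} proved a logarithmic bound for long joins and for labeling connected components. Their algorithms, after the first round, may send only join tuples under restricted routing. Jacob, Lieber and Sitchinava \cite{JLS} proved one for a game related to list ranking. The bound of Im and Moseley \cite{IM} is the starting point of this paper.

For monotone circuits of fan-in two, Karchmer and Wigderson \cite{KW} proved that $s,t$-connectivity needs depth $\Omega(\log^2 n)$. Goldmann and H{\aa}stad \cite{GH} proved that monotone circuits of size $n^d$ for connectivity need depth $\Omega(\log^2 n/\log d)$, a tradeoff of the same form as ours. These proofs use dense no-instances. They do not apply to an algorithm that has to be correct, and fit in memory, only on graphs of degree two. For such graphs the closest work is Rossman's \cite{R15,R24}. He showed that monotone formulas multiplying $k$ sub-permutation matrices of dimension $n$ have size $n^{\Omega(\log k)}$ for $k\le\log\log n$, and he remarks that his methods probably do not reach $k=n^{\Omega(1)}$.

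\medskip
\noindent\textbf{Results:}
In the \emph{cycle problem} the input is the edge list of one cycle with $N$ vertices, or of two cycles with $N/2$ vertices each. Identifiers come from $[n]$. The \emph{length} $N$ is an even number between $2n/3$ and $n$ that is not given in advance. For unrestricted algorithms with $s=n^{\Omega(1)}$ this is the usual problem, since they can count and renumber the vertices in $O(1)$ rounds \cite{GSZ}.

Our algorithms consist of monotone \emph{jobs}, each returning one bit, and a \emph{driver}. The driver chooses the next job, and finally the answer, as an arbitrary function of the bits read so far. Memory is measured by the \emph{breadth} of the semilattice of states. This measure is generous: it is at most the number of bits in a state, and it charges one unit for a record of any length. The definitions are in Sections~\ref{sec:prelim} and~\ref{sec:model}.

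\begin{theorem}\label{thm:main}
Let $P=n/s$ exceed a sufficiently large absolute constant. Consider a randomized algorithm whose jobs are monotone and use at most $r$ rounds on $M$ machines of memory $s$, and whose driver reads at most $(\log P)/20$ bits. If it solves the cycle problem with probability at least $2/3$, then
\begin{equation}\label{eq:bound}
r\ \ge\ \frac{\log P}{64\log\,(5+16\log M/\log P)}-1 .
\end{equation}
In particular, $r=\Omega(\log n)$ if $s=\lfloor n^{1-\eps}\rfloor$ and $M=n^{O(1)}$. The bound holds even if $N\ge(1-P^{-1/3})n$ is promised and the identifiers are assigned uniformly at random.
\end{theorem}

The same proof handles a standard problem with no promise about lengths.

\begin{corollary}\label{cor:st}
For large $P$, the bound \eqref{eq:bound} holds for every randomized monotone job that, with probability at least $2/3$, accepts a graph on $[n]$ of maximum degree two exactly when vertices $1$ and $2$ are connected.
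\end{corollary}

The next theorem shows that \eqref{eq:bound} is optimal up to a constant factor. It also shows that, in this model, some uncertainty about $N$ and some logarithmic limit on the driver are both needed.

\begin{theorem}\label{thm:upper}
Fix $\delta>0$, let $n$ be large, and let $n^\delta\le s\le n/\log n$ and $P=n/s$.
\begin{enumerate}
\item[(i)] If $M\ge P^6$, one randomized monotone job with records of $O(\log n)$ bits solves the cycle problem with probability $1-1/n$ in $O\bigl(1+\log P/\log(2+\log M/\log P)\bigr)$ rounds.
\item[(ii)] Suppose that there are $n$ machines and that real values are allowed. If $N$ is known, one monotone job solves the cycle problem in $O(1)$ rounds. If $N$ is unknown, monotone jobs of $O(1)$ rounds suffice for a driver that reads $\log n$ bits.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} also gives circuit lower bounds for sparse inputs. A sub-permutation matrix is a $0/1$ matrix with at most one $1$ in each row and column. The problem $\textsc{Sub-PMM}_n$ asks for the $(1,1)$ entry of a product of $n$ such matrices of dimension $n$.

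\begin{corollary}\label{cor:circuits}
A circuit of size $n^d$ that solves the cycle problem using AND and OR gates of fan-in two and at most $(\log n)/50$ NOT gates has depth $\Omega(\log^2 n/\log(2+d))$. The same bound holds for monotone circuits solving $\textsc{Sub-PMM}_n$. Monotone formulas for either problem have size $n^{\Omega(\log n/\log\log n)}$.
\end{corollary}

For $\textsc{Sub-PMM}_n$, the best earlier formula bound that we know of is $n^{\Omega(\log\log\log n)}$, obtained by taking $k=\log\log n$ in Rossman's theorem. A superpolynomial monotone formula bound for the cycle problem with $N$ known exactly would separate $\mathsf{NC}^1$ from $\mathsf{L}$, because negations can be simulated on inputs of fixed weight \cite{Berk}.

We do not prove the unrestricted conjecture. Our class excludes algorithms that freely act on the \emph{absence} of records, such as those that sort and renumber the input. Nor does it formally contain the classes of \cite{BKS,IM}, which allow some non-monotone routing and fix the input size.

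\medskip
\noindent\textbf{Overview of our Analysis:}
The key step in \cite{IM} is a Local Invariance Lemma: what happens to a path depends only on its surroundings. No such lemma holds for us, since a machine may have counted all the edges. We prove an inequality in its place. We select two arcs of the input and prepare many \emph{decoys}, which are disjoint paths on unused identifiers. The invariant is that the state of each machine is \emph{dominated} by its state on another graph. That graph contains the decoys but keeps only a few short pieces of the two arcs. A machine that counts edges, for example, needs no piece at all, because the decoys make up for the lost edges.

To maintain the invariant, we cut the arcs into windows and give each window many more decoys than a machine has memory. Consider all ways of choosing one copy of each window. By the breadth bound, at most $s$ of these choices already account for the join of all the resulting states. The real window is a uniformly random copy, so it rarely occurs in those $s$ choices. Hence only a few real windows are needed. Windows must lengthen from round to round, so as not to cut the pieces needed by the senders, but only by a constant factor when $P=n^{\Omega(1)}$ and $M=n^{O(1)}$. At the end, we cut the arcs where the output machine does not need them and reassemble everything into the other kind of input.

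The hierarchy of scales follows \cite{IM}. Replacing a function by small witnesses plus noise is the idea of Razborov's approximation method \cite{Raz}, and noise on sparse graphs is central to \cite{R15}. The fact that a random element rarely lies in a small basis is familiar from geometric sampling \cite{CS,GW}. Our treatment of the driver adapts Markov's argument for counting negations \cite{Mar}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. We identify a graph with its edge set, so identifiers that lie on no edge do not appear in the input. A \emph{length} is an even integer $N\in[2n/3,n]$. Let $\cC^1_N$ be the set of cycles on $N$ vertices of $[n]$. Let $\cC^2_N$ be the set of disjoint unions of two cycles on $N/2$ vertices of $[n]$ each. The superscript is the \emph{shape} of the input, and the cycle problem asks for it.

A \emph{semilattice} is a partially ordered set, possibly infinite, that has a least element $\bot$ and in which any two elements have a least upper bound $x\vee y$, their join. It has \emph{breadth} at most $s$ if every finite family of elements has a subfamily of at most $s$ members with the same join. In the following examples, $\top$ is an added greatest element that represents overflow.

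\begin{proposition}\label{prop:breadth}
Each of the following has breadth at most $s$.
\begin{enumerate}
\item[(a)] Any semilattice with at most $2^s$ elements.
\item[(b)] Tables of fewer than $s$ key-value pairs, together with $\top$. Keys are arbitrary strings and values are real numbers. Here $I\le I'$ if every key of $I$ occurs in $I'$ with at least the same value. Sets of fewer than $s$ records are a special case.
\item[(c)] Partitions of $[n]$ generated by fewer than $s$ edges, ordered by coarsening, together with $\top$. Likewise, subspaces of dimension less than $s$ of a vector space, together with $\top$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If no member of a family of size $b$ can be dropped without changing the join, then its $2^b$ subfamilies have distinct joins.
(b) For each key of the join, keep a member that attains its value. If the join is $\top$, keep a member equal to $\top$, or members that supply $s$ distinct keys.
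(c) Keep members one at a time, each raising the rank of the join so far. After at most $s$ steps we reach the join of the whole family.
\end{proof}

\section{Lower Bound}

\subsection{Restrictions on the Algorithms}\label{sec:model}

A \emph{monotone job} with $r\ge1$ rounds and $M$ machines of memory $s$ consists of the following.
\begin{itemize}
\item For each round $t$ and machine $m$, a semilattice $L^t_m$ of breadth at most $s$.
\item For each possible edge $e$ and machine $m$, an initial message $\varphi_m(e)\in L^1_m$.
\item For each $t<r$ and machines $m',m$, a monotone map $\psi^t_{m',m}:L^t_{m'}\to L^{t+1}_m$.
\item A monotone output map $L^r_1\to\{0,1\}$, where $1$ means accept.
\end{itemize}
On input $G$, the state of machine $m$ in round $t$ is $A^t_m(G)$, where
\begin{equation}\label{eq:state}
A^1_m(G)=\bigvee_{e\in G}\varphi_m(e),\qquad
A^{t+1}_m(G)=\bigvee_{m'}\psi^t_{m',m}\bigl(A^t_{m'}(G)\bigr).
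\end{equation}
Sending $\bot$ means sending nothing, so the communication pattern may depend on the data. A machine retains information by sending it to itself. In particular, a job can be padded to have more rounds. States are defined for every edge set, and induction on $t$ shows that $G\subseteq G'$ implies $A^t_m(G)\le A^t_m(G')$. We use this fact without further comment.

An algorithm whose \emph{driver reads $b$ bits} is a binary decision tree of depth at most $b$, with a monotone job at each internal node and an answer at each leaf. A randomized algorithm or job is a probability distribution over deterministic ones.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Summary of the Algorithms' Restrictions}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The state of a machine is the join of its messages, in a semilattice of breadth at most $s$.
\item The messages and the output of a job are monotone functions of the states.
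\item The driver, which need not be monotone, reads at most $b$ bits.
\item The algorithm is not told the exact length $N$.
\end{enumerate}
\end{minipage}}
\end{center}

Any program with monotone rules on key-value tables is a job: a machine that overflows sends $\top$ to all machines, and the output on $\top$ is $1$. Runs without overflow are unchanged. Such a program therefore needs to fit in memory only on the inputs on which the driver runs it. A single $r$-round computation that occasionally broadcasts a bit and branches on it is also covered, as long as it is monotone for each fixed sequence of earlier bits. Each job simply repeats the computation up to the next bit.

Local rules need not look monotone in order to be covered. On cycles, $n$ machines can collect every path of $R$ edges as a single record in $O(\log R)$ rounds, and then apply an arbitrary function to each such path.

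\subsection{Analysis}

The main lemma says that a fast monotone job almost never prefers a shorter input to a longer one, whatever their shapes.

\begin{lemma}\label{lem:main}
Let $N<N'$ be lengths and let $\sigma,\sigma'\in\{1,2\}$. Suppose that $p=(N'-N)/s>1$, and put
\[
c=1+\left\lceil\frac{4\log M}{\log p}\right\rceil,\qquad \rho=(2c+1)^2 .
\]
If $\rho^{2r+2}\le p^{1/8}$, there is a coupling of a uniform $G\in\cC^\sigma_N$ and a uniform $G'\in\cC^{\sigma'}_{N'}$ with the following property. For every monotone job $f$ with $r$ rounds and $M$ machines of memory $s$,
\[
\Pr[f(G)=1\text{ and }f(G')=0]\le 2p^{-1/8}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Lemma~\ref{lem:main}]
Suppose that \eqref{eq:bound} fails. Let $\Delta$ be the least even integer that is at least $s\sqrt P$, and let $p=\Delta/s\ge\sqrt P$. Then $2c+1\le5+16\log M/\log P$, so
\[
\log\rho^{2r+2}=4(r+1)\log(2c+1)\le\frac{\log P}{16}\le\frac{\log p}{8}.
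\]
Thus the lemma applies to lengths that differ by $\Delta$, with error at most $\eta:=2P^{-1/16}$.

Let $L=\lfloor P^{1/16}/4\rfloor$. Take even numbers $N_0<\dots<N_L$ spaced $\Delta$ apart, with $N_L\ge n-1$ and $N_L\le n$. Since $L\Delta\le nP^{-7/16}$ and $P$ is large, all of them are lengths and are at least $(1-P^{-1/3})n$. Let $G_j$ be a uniform input of length $N_j$, with one cycle for even $j$ and two for odd $j$. Couple each consecutive pair as in the lemma. For every job $f$,
\[
\Pr[f(G_j)\ne f(G_{j+1})]\le \Pr[f(G_{j+1})=1]-\Pr[f(G_j)=1]+2\eta .
\]
The sum of the right side over $0\le j<L$ telescopes to at most $1+2\eta L\le2$.

Fix the coins of the algorithm. Its tree has fewer than $P^{1/20}$ jobs, and its answers on two inputs can differ only if some job distinguishes them. Hence the probabilities that its answers on $G_j$ and $G_{j+1}$ differ sum to at most $2P^{1/20}$. This remains true after averaging over the coins. By correctness, each of these probabilities is at least $1/3$. So $L/3\le2P^{1/20}$, which is false for large $P$.
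\end{proof}

\subsubsection{Exchange Lemma}

The following lemma is the only place where the memory bound is used.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $F$ be a monotone map from edge sets to a semilattice of breadth at most $s$. Let $B$ be an edge set, and let $\cS_1,\dots,\cS_q$ be collections of $\mu$ edge sets each. Choose $y_j\in\cS_j$ uniformly and independently, and let $D$ be the union of all the members not chosen. For every integer $c\ge1$, with probability at least $1-(qs/\mu)^c$ there is a set $J\subseteq[q]$ with $|J|<c$ and
\[
F\Bigl(B\cup\bigcup_{j\in[q]}y_j\Bigr)\ \le\ F\Bigl(B\cup D\cup\bigcup_{j\in J}y_j\Bigr).
\]
\end{lemma}
\begin{proof}
For $z\in\cS_1\times\dots\times\cS_q$, write $F[z]=F(B\cup z_1\cup\dots\cup z_q)$. By the breadth bound, there is a set $T$ of at most $s$ tuples such that the join of $F[z]$ over $z\in T$ equals the join over all tuples. Fix $T$ before choosing $y$, and let
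\[
J=\{j:\ y_j=z_j\text{ for some }z\in T\}.
\]
Each $j$ belongs to $J$ independently, with probability at most $s/\mu$. Therefore $\Pr[|J|\ge c]\le\binom qc(s/\mu)^c\le(qs/\mu)^c$.

For $z\in T$ and $j\in[q]$, either $z_j$ was not chosen and so $z_j\subseteq D$, or $z_j=y_j$ and so $j\in J$. By monotonicity, $F(B\cup D\cup\bigcup_{j\in J}y_j)$ is an upper bound on $F[z]$ for every $z\in T$. It is then an upper bound on their join, which is at least $F[y]$.
\end{proof}

\subsubsection{Constructing a Random Lower Bound Instance}

We now work under the hypotheses of Lemma~\ref{lem:main}. Let $k$ be the largest power of $\rho$ that is at most $p^{1/4}$, and let $\mu=\lceil s\sqrt p\,\rceil$. Since $\rho\ge9$, we have
\begin{equation}\label{eq:params}
4r\rho\le p^{1/8},\qquad k\ge\rho^{4r+4},\qquad k>p^{1/4}/\rho,\qquad ks/\mu\le p^{-1/4}.
\end{equation}
We first build graphs on a set $V$ of $N'$ unnamed vertices, and assign identifiers afterwards.

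\medskip\noindent\emph{Arcs.}
Fix a graph $X$ of shape $\sigma$ on $N$ of the vertices. Choose two vertex-disjoint arcs of $X$, with consecutive edges $e_1,\dots,e_k$ and $e'_1,\dots,e'_k$. If $\sigma=1$, take them antipodal and running in the same direction. If $\sigma=2$, take one on each cycle. There is room, since $k\le n^{1/4}$ and $n\ge p\ge9^{32}$. In both cases, deleting $e_j$ and $e'_j$ leaves two paths of $N/2$ vertices each. For a set of \emph{positions} $Z\subseteq[k]$, let
\[
X[Z]=X\setminus\{e_j,e'_j:\ j\notin Z\}.
\]
Edges outside the arcs are always kept.

\medskip\noindent\emph{Blocks and windows.}
For $0\le i\le 2r$, divide $[k]$ into consecutive \emph{level-$i$ blocks} of $\rho^i$ positions. The $a$-th such block has \emph{type} $u\in[\rho]$ if $a\equiv u\pmod\rho$. For $i<2r$, let $Y_{i,u}$ be $[k]$ with all level-$i$ blocks of type $u$ removed. This removes one level-$i$ block from each level-$(i+1)$ block. What remains consists of:
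\begin{itemize}
\item an initial and a final interval, possibly empty, which lie in the first and last level-$(i+1)$ blocks;
\item fewer than $k/\rho^{i+1}$ intervals between consecutive removed blocks, each of which lies in the union of two level-$(i+1)$ blocks.
\end{itemize}
The edges at the positions of an interval of the second kind form a \emph{window} of $Y_{i,u}$. A window consists of two paths of equal size, one on each arc, with at most $\rho^{i+1}$ vertices each. Both paths are entire connected components of $X[Y_{i,u}]$.

\medskip\noindent\emph{Decoys.}
For each $0\le i<2r$, each $u\in[\rho]$, and each window of $Y_{i,u}$, create $\mu-1$ copies of the window on fresh vertices of $V$. These are the \emph{level-$i$ decoys}. By \eqref{eq:params}, the number of vertices used is at most
\[
2r\cdot\rho\cdot2k\cdot(\mu-1)\le p^{1/8}\,p^{1/4}\,s\sqrt p\le sp=N'-N,
\]
so they fit. Let $W_i$ be the union of all decoys of levels less than $i$. In particular, $W_0=\emptyset$.

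\medskip\noindent\emph{The coupling.}
For $j\in[k]$, consider the graph $X[[k]\setminus\{j\}]\cup W_{2r}$ on $V$. Its components, including isolated vertices, are paths. They can be grouped into pairs of equal size: the two halves of $X$, the two paths of each decoy, and an even number of unused vertices. By concatenation we can extend this graph to one cycle through $V$. By using one path from each pair in each cycle, we can also extend it to two cycles of $N'/2$ vertices. Fix an extension $X'_j$ of shape $\sigma'$.

Let $\lambda:V\to[n]$ be a uniformly random injection, and let $j^*\in[k]$ be uniform and independent of $\lambda$. Set
\[
G=\lambda(X),\qquad G'=\lambda(X'_{j^*}).
\]
Then $G$ is uniform in $\cC^\sigma_N$ and $G'$ is uniform in $\cC^{\sigma'}_{N'}$. The coupling does not depend on the job.

\subsubsection{Main Analysis}

Fix a job. For a graph $H$ on $V$, we abbreviate $A^t_m(\lambda(H))$ to $A^t_m(H)$. Call a set of positions \emph{$i$-small} if it is a union of at most $2c$ level-$i$ blocks. Each round will use up two levels.

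\begin{lemma}\label{lem:good}
With probability at least $1-p^{-1/8}$ over $\lambda$, the following holds for all $t\in[r]$, $m\in[M]$, $i\in\{2t-2,2t-1\}$ and $u\in[\rho]$. There is an $(i+1)$-small set $Z$ with
\[
A^t_m(X[Y_{i,u}]\cup W_i)\le A^t_m(X[Z]\cup W_{i+1}).
\]
\end{lemma}
\begin{proof}
Fix $t,m,i,u$. The set $Y_{i,u}$ has $q\le k$ windows. Each has $\mu$ copies, namely itself and its decoys. Order the vertices of each copy according to a fixed isomorphism with the window, so that $\lambda$ gives each copy a tuple of identifiers.

Condition on the identifiers of all vertices outside these $q\mu$ copies. Condition also, for each window, on the unordered set of its $\mu$ tuples. Permuting the copies of a window preserves the distribution of $\lambda$. Hence the tuple that belongs to the real window is uniform among the $\mu$ tuples, independently for different windows.

Let $\cS_j$ be the collection of the $\mu$ labeled copies of the $j$-th window. Let $B$ be the image under $\lambda$ of $X[Y_{i,u}]\cup W_i$ with the windows removed. The windows are entire components, so $B$ and all the $\cS_j$ are determined by the conditioning. Apply Lemma~\ref{lem:exchange} with $F=A^t_m$, taking the real windows as the chosen members. By \eqref{eq:params} and the choice of $c$, it fails with probability at most
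\[
(ks/\mu)^c\le p^{-c/4}\le p^{-1/4}/M .
\]

When it succeeds, let $Z$ consist of the first and last level-$(i+1)$ blocks and the level-$(i+1)$ blocks that meet the windows in $J$. These are at most $2+2(c-1)=2c$ blocks. The image of $X[Z]\cup W_{i+1}$ contains $B$, the decoys $D$, and the windows in $J$. This gives the required inequality.

There are $2r\rho M\le p^{1/8}M$ choices of $(t,m,i,u)$, and a union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:induction}
Suppose that the event of Lemma~\ref{lem:good} holds. Then for every round $t$ and machine $m$ there is a $2t$-small set $Z^t_m$ with
\[
A^t_m(X)\le A^t_m(X[Z^t_m]\cup W_{2t}).
\]
\end{lemma}
\begin{proof}
We use induction on $t$. Put $i=2t-2$. We first claim that
\begin{equation}\label{eq:cover}
A^t_m(X)\ \le\ \bigvee_{u=1}^{2c+1}A^t_m(X[Y_{i,u}]\cup W_i).
\end{equation}
For $t=1$ this follows from \eqref{eq:state}, because every edge of $X$ lies in $X[Y_{0,1}]$ or in $X[Y_{0,2}]$.

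For $t>1$, consider a sender $m'$. The set $Z^{t-1}_{m'}$ consists of at most $2c$ level-$i$ blocks, so it avoids some type $u\le2c+1$. That is, $Z^{t-1}_{m'}\subseteq Y_{i,u}$. Write $H=X[Y_{i,u}]\cup W_i$. The induction hypothesis gives $A^{t-1}_{m'}(X)\le A^{t-1}_{m'}(H)$, and so
\[
\psi^{t-1}_{m',m}\bigl(A^{t-1}_{m'}(X)\bigr)\le\psi^{t-1}_{m',m}\bigl(A^{t-1}_{m'}(H)\bigr)\le A^t_m(H).
\]
Taking the join over all senders proves \eqref{eq:cover}.

Apply Lemma~\ref{lem:good} at level $i$ to each term of \eqref{eq:cover}. Let $Z'$ be the union of the $2c+1$ resulting sets. Then
\[
A^t_m(X)\le A^t_m(X[Z']\cup W_{i+1}).
\]
The set $Z'$ may not be $(i+1)$-small. However, it consists of at most $2c(2c+1)<\rho$ level-$(i+1)$ blocks, so $Z'\subseteq Y_{i+1,u}$ for some $u\in[\rho]$. Applying Lemma~\ref{lem:good} again, now at level $i+1$, gives an $(i+2)$-small set $Z^t_m$ with
\[
A^t_m(X)\le A^t_m(X[Y_{i+1,u}]\cup W_{i+1})\le A^t_m(X[Z^t_m]\cup W_{i+2}).\qedhere
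\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Suppose that the event of Lemma~\ref{lem:good} holds, and let $Z=Z^r_1$. This set depends on $\lambda$ but not on $j^*$. By \eqref{eq:params},
\[
\Pr[j^*\in Z\mid\lambda]\le\frac{2c\rho^{2r}}{k}\le\frac{\rho^{2r+2}}{p^{1/4}}\le p^{-1/8}.
\]
If $j^*\notin Z$, then $X[Z]\cup W_{2r}\subseteq X'_{j^*}$. Lemma~\ref{lem:induction} then gives $A^r_1(G)\le A^r_1(G')$, and hence $f(G)\le f(G')$. The total failure probability is at most $2p^{-1/8}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:st}]
Suppose that \eqref{eq:bound} fails. Take $\sigma=1$, $\sigma'=2$, and the lengths $N_0,N_1$ from the proof of Theorem~\ref{thm:main}. Choose one vertex in each of the two stretches of $X$ between the arcs, and condition $\lambda$ on giving them identifiers $1$ and $2$. These vertices lie in no window or decoy, so the proof of Lemma~\ref{lem:good} is unaffected. They are connected in $G$ and disconnected in $G'$. A correct job accepts $G$ and rejects $G'$ with probability at least $1/3$, contradicting the bound $2p^{-1/8}$.
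\end{proof}

\section{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
We combine vertex sampling \cite{UY} with one-round multiway joins \cite{AU,BKS}. Let $T$ be a uniformly random set of $\lfloor s/4\rfloor$ identifiers, and let $K=\lceil16P\ln n\rceil$. A given set of $K$ vertices avoids $T$ with probability at most $n^{-2}$. So with probability at least $1-1/n$, every arc of $K$ vertices meets $T$.

A \emph{dart} is an edge with a direction. A step from a dart leads to the next dart in that direction around its cycle. The \emph{$j$-record} of a dart $a$ is the triple $(a,a',d)$ defined as follows. Starting from $a$, take $j$ steps, but stop early if a step reaches a dart whose head is in $T$. Then $a'$ is the dart reached and $d\ge1$ is the number of steps taken. Put
\[
\ell=\left\lfloor\min\Bigl\{P,\ \frac s8,\ \frac{\log M}{3\log P}\Bigr\}\right\rfloor\ge2,\qquad Q=\lceil8\ell P\rceil\le P^3 .
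\]
Split $[n]$ into $Q$ buckets of at most $\lceil n/Q\rceil$ identifiers. A record belongs to the bucket that contains the head of its first dart.

In the first round, one machine per bucket receives the incident edges and forms the $1$-records of that bucket. To pass from $j$-records to $\ell j$-records, use one machine for each of the $Q^\ell\le M$ sequences of $\ell$ buckets. It receives the records of those buckets, which number at most $2\ell\lceil n/Q\rceil\le s/2$. Every $\ell j$-record is a concatenation of at most $\ell$ $j$-records. It is emitted by the machine whose sequence lists their buckets, padded with the first bucket.

After $\lceil\log_\ell K\rceil$ such rounds, send to machine $1$ the at most $s/2$ records whose first dart has its head in $T$. It accepts if they contain a simple directed cycle of darts with more than $n/2$ steps in total. Such a cycle goes exactly once around an input cycle, so two cycles are always rejected. One cycle is accepted whenever every arc of $K$ vertices meets $T$.

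Every rule has the form ``if these records are present, emit that one'', so the job is monotone. Since $P\ge\log n$, we have $\log K=O(\log P)$. Since $s\ge n^\delta$, we have $\log\ell=\Omega(\min\{\log P,\ \log(2+\log M/\log P)\})$. The round bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
We use Rosenbloom's encoding for slice functions \cite{Ros}. Number the possible edges by distinct integers $0\le\iota(e)<n^2$, and define
\[
\alpha(G)=\sum_{e\in G}\bigl(2^{n^2}+2^{\iota(e)}\bigr),\qquad
\beta(G)=\sum_{e\in G}\bigl(2^{n^2}-2^{\iota(e)}\bigr).
\]
Send each edge to the machine of its smaller endpoint, and add up both sums along a tree of fan-in $\lfloor(s-1)/2\rfloor$. All terms are positive, so this is a monotone computation on tables. It takes $O(1/\delta)$ rounds.

For known $N$, accept if some $H\in\cC^1_N$ has $\alpha(H)\le\alpha(G)$ and $\beta(H)\le\beta(G)$. This rule is monotone. The sum $\alpha+\beta$ is proportional to the number of edges. So if $G$ has $N$ edges, both inequalities must be equalities, which forces $H=G$.

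For unknown $N$, the driver first finds $N$ by binary search, using thresholds on $\alpha+\beta$. There are at most $n/6+1$ lengths, so it reads at most $\log n$ bits in all.
\end{proof}

\noindent\textbf{Directed cycles.}
The proof of Theorem~\ref{thm:main} also works when the input cycles are directed: direct the arcs and decoys accordingly, and concatenate paths head to tail. In that case monotonicity has a provable cost. The successor map $\pi$ is a permutation with sign $(-1)^{N-\sigma}$, where $\sigma$ is the number of cycles. An unrestricted algorithm with $n^2$ machines can therefore find $\sigma\in\{1,2\}$ in $O(\log_s n)$ rounds, by counting modulo two the pairs $u<v$ with $\pi(u)>\pi(v)$. This use of inversions is known in finite model theory, where it is due to Niemist\"o (see \cite{HS}). It also means that any proof of the unrestricted conjecture must use the fact that the cycles are undirected.

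\appendix
\section{Omitted Proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuits}]
Consider a circuit of depth $D$ for the cycle problem, with one variable $x_{uv}$ for each possible edge. We may assume that $D\le\log^2n$. At most $2^{D+1}$ gates feed the output, so we may also assume that $d\le\log n+1$. Put $s=\lfloor\sqrt n\rfloor$ and $h=\lfloor\log s\rfloor$.

Suppose first that the circuit is monotone. Assign a node of depth $a$ to stage $\lceil a/h\rceil$, so that the variables are in stage $0$. A gate of stage $t\ge1$ is a monotone function of at most $2^h\le s$ nodes of earlier stages. Give every node a machine, which keeps its state from round to round. The machine of a variable receives its value in round $1$. The machine of a gate of stage $t$ receives, in round $t+1$, the set of those of its at most $s$ nodes that have value $1$. This is a monotone job of memory $s$, with $M\le n^d+n^2$ machines and at most $\lceil D/h\rceil+1$ rounds.

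If there are NOT gates, order them topologically. Once the values of the earlier ones are fixed, the input of the next one is computed by a monotone circuit of no greater size or depth. Once all are fixed, the same holds for the output. So a driver can evaluate the circuit by reading at most $(\log n)/50+1\le(\log P)/20$ bits, where $P=n/s\ge\sqrt n$. Theorem~\ref{thm:main} gives
\[
\lceil D/h\rceil+2=\Omega\bigl(\log n/\log(2+d)\bigr).
\]
The right side tends to infinity because $d\le\log n+1$. Hence $D=\Omega(\log^2n/\log(2+d))$. In particular, $D=\Omega(\log^2n/\log\log n)$ regardless of size.

Next we reduce the cycle problem to $\textsc{Sub-PMM}_\nu$, where $n=\lfloor\sqrt\nu\rfloor$. Define a matrix $\Pi$ indexed by ordered pairs of identifiers. Its entry in row $(u,v)$ and column $(v,w)$ is $x_{uv}\wedge x_{vw}$ for distinct $u,v,w$, and all other entries are zero. On inputs of the cycle problem, $\Pi$ is a sub-permutation matrix that moves each dart one step. The input is a single cycle exactly when some dart does not return to itself within $n/2$ steps, that is, when
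\[
\bigvee_a\ \bigwedge_{1\le j\le n/2}\ \bigvee_{a'\ne a}\Pi^j[a,a']=1 .
\]
Each entry $\Pi^j[a,a']$ is an instance of $\textsc{Sub-PMM}_\nu$, after padding with zero rows and columns and with identity matrices, and permuting the outer indices. The reduction is monotone, multiplies the size by $n^{O(1)}$, and adds $O(\log n)$ to the depth. Both depth bounds therefore carry over.

Finally, every monotone formula of size $S$ has an equivalent monotone formula of depth $O(\log S)$ \cite{Weg}. The depth bound $\Omega(\log^2n/\log\log n)$ then gives $S=n^{\Omega(\log n/\log\log n)}$ for both problems.
\end{proof}

\end{document}
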